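# A short proof of prescribed performance for time-constrained multi-agent tasks with a common edge bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Dimarogonas proposed controllers that steer a network of double integrators into a target region within a prescribed time window. We derive their two invariance theorems from one energy identity and Grönwall's inequality, with no condition on the positive damping gains. We assume that all agents use the same bound on relative distances, as the original proof does implicitly. With only a deadline, the upper bounds on all errors hold for all time. With an earliest completion time as well, and under the original condition on the design parameter $\sigma$, the bounds hold on an interval extending past the deadline. They hold for all time if the active agents have equal decay rates. Examples show that the statements fail if these qualifications are dropped.

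## I. INTRODUCTION

A team of robots may have to reach a region neither too early nor too late, although only some of its members know where the region is. Yu and Dimarogonas [1] express this requirement through shrinking bounds on tracking errors and relative distances. Their main results, Theorems 1 and 2 of [1], assert that a distributed feedback keeps the errors within these bounds. A later paper [2] considers dynamically activated tasks. Our comparisons concern the proofs in [1] only.

The feedback is a form of prescribed performance control [3], which was applied to second-order consensus in [4] under a condition on the damping gains. Recent work treats higher-order agents with a different control law [5]. The proofs in [1] use Lyapunov functions with position–velocity cross terms: one for the first theorem, and one for each of two time phases in the second. The gain conditions make these functions positive definite. Their derivatives are then expanded agent by agent and regrouped over the edges.

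The theorems only require that no bound is reached in finite time, so a decreasing Lyapunov function is unnecessary. We instead measure kinetic energy relative to a vector field that moves with the bounds. The singular feedback then cancels in one line. Energies built from a velocity error are classical in robot control [6], and inward directions are used to bound velocities under moving constraints in [7]. We claim neither idea, only the choice of fields and the resulting proofs.

This paper contributes: i) short proofs of both theorems for a common edge bound, without gain conditions; ii) a treatment of active agents with unequal decay rates, which the regrouping in [1] does not cover; iii) counterexamples to the literal statements in [1]. These statements fail for unequal edge bounds, and the second can fail after the deadline. The trivial lower bound $0$ in the first must be read as non-strict.

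Section II fixes notation and Section III describes the closed loop. The results are stated in Section IV, the counterexamples follow in Section V, and Section VI concludes. The proofs are in the Appendix.

## II. PRELIMINARIES

### A. Notation

The Euclidean norm is $\|\cdot\|$. For a function $F(t,y)$ and a vector field $w(y)$, put
$$D_wF:=\partial_tF+w^T\nabla F,$$
where $\nabla$ acts on $y$. The transformation functions are $S_1(q)=\ln\frac1{1-q}$ on $[0,1)$ and $S_2(q)=\ln\frac{1+q}{1-q}$ on $(-1,1)$.

We use the standard continuation theorem [8, Ch. II]. If the right-hand side of a differential equation is continuous, and locally Lipschitz in the state, then maximal solutions exist and are unique. A maximal solution with a finite right endpoint cannot remain in a compact subset of the domain.

### B. Graph Theory

The graph $\mathcal G=(\mathcal V,\mathcal E)$ on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, is undirected and connected. The neighbors of $i$ form the set $\mathcal N_i$. Sums over $\mathcal E$ count each edge once.

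## III. PROBLEM FORMULATION

### A. Agent dynamics

The theorems of [1] concern one task at a time, so we omit the task index. Let $y_i\in\mathbb R^n$ be the position of agent $i$ relative to the center of the target, and let $y_{ij}=y_i-y_j$. The dynamics are
$$\dot y_i=v_i,\qquad \dot v_i=u_i. \tag{1}$$
The stacked vectors are $y,v,u$, and the initial velocities are arbitrary. The agents in a nonempty set $\mathbf I\subseteq\mathcal V$ know the target and are called active. Put $h_i=1$ for $i\in\mathbf I$ and $h_i=0$ otherwise.

### B. Task specifications

The target is a ball of radius $r\ge r_{\min}>0$. The task starts at $t_0$ and is completed when all agents first lie in the ball. This should happen in $(\underline t,\bar t\,]$, where $\bar t>\max\{t_0,\underline t\}$. The prescribed bounds are
$$\alpha_i(t)<\|y_i\|<\beta_i(t),\qquad i\in\mathbf I, \tag{2}$$
$$\|y_{ij}\|<\gamma_i(t),\qquad i\in\mathcal V,\ j\in\mathcal N_i. \tag{3}$$
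The functions $\alpha_i,\beta_i,\gamma_i$ are continuous and piecewise exponential, with values $\alpha_{i0},\beta_{i0},\gamma_{i0}$ at $t_0$. The *rate* of such a function $f$ is $-\dot f/f$. Following [1], fix $\sigma\in(0,1)$ and
$$\gamma_{i0}>\max\Big\{\max_{j\in\mathcal N_i}\|y_{ij}(t_0)\|,\ \frac{r_{\min}}{N-1}\Big\}.$$

*1) Case I: $\underline t\le t_0$.* The lower bound in (2) is just $0\le\|y_i\|$. Choose $\beta_{i0}>\max\{\|y_i(t_0)\|,\sigma r\}$. The rates of $\beta_i$ and $\gamma_i$ are
$$\kappa_{i,1}=\frac1{\bar t-t_0}\ln\frac{\beta_{i0}}{\sigma r},\qquad \mu_{i,1}=\frac1{\bar t-t_0}\ln\frac{(N-1)\gamma_{i0}}{(1-\sigma)r_{\min}}.$$
The transformed tracking error is $\zeta_i=S_1(\|y_i\|/\beta_i)$.

*2) Case II: $\underline t>t_0$.* For $i\in\mathbf I$, choose $0<\Delta_i<\|y_i(t_0)\|-r$ and set
$$\alpha_{i0}=\|y_i(t_0)\|-\Delta_i,\qquad \beta_{i0}=\|y_i(t_0)\|+\Delta_i.$$
For the other agents, $\alpha_{i0}>r$ serves only to define $\gamma_i$. Until $\underline t$, the functions $\alpha_i,\beta_i,\gamma_i$ all have the rate
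$$\kappa_{i,2}=\frac{1}{\underline t-t_0}\ln\frac{\alpha_{i0}}r.$$
Afterwards, with $\tau=\bar t-\underline t$ and $b_i=\beta_{i0}/\alpha_{i0}>1$, the rate of $\alpha_i,\beta_i$ and the rate of $\gamma_i$ are, respectively,
$$\kappa_{i,3}=\frac1\tau\ln\frac{b_i}\sigma,\qquad \mu_{i,2}=\frac1\tau\ln\frac{(N-1)\gamma_{i0}}{(1-\sigma)r_{\min}}.$$
Note that $\beta_i=b_i\alpha_i$ at all times. The transformed tracking error is
$$\zeta_i=S_2\Big(\frac{2\|y_i\|-\alpha_i-\beta_i}{\beta_i-\alpha_i}\Big)=\ln\frac{\|y_i\|-\alpha_i}{\beta_i-\|y_i\|}. \tag{4}$$

### C. Control law

Put $\varepsilon_{ij}=S_1(\|y_{ij}\|/\gamma_i)$. By the chain rule, the controllers (16) and (21) of [1] both read
$$u_i=-\frac12\sum_{j\in\mathcal N_i}\nabla_{y_i}\varepsilon_{ij}^2-\frac{h_i}2\nabla_{y_i}\zeta_i^2-K_iv_i,\qquad K_i>0. \tag{5}$$
The gradient of $\frac12S_1(\|z\|)^2$ is $g(\|z\|)z$, where $g(q)=S_1(q)S_1'(q)/q$ extends smoothly to $[0,1)$. Hence (5) is locally Lipschitz in the state wherever (2) and (3) hold, including where $y_{ij}=0$ or, in Case I, $y_i=0$.

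**Assumption 1.** All $\gamma_i$ are the same function $\gamma$.

We accordingly write $\gamma_0,\mu_1,\mu_2$. In Case II, the assumption also makes the $\kappa_{i,2}$ equal, so the $\alpha_{i0}$ have a common value $\alpha_0$.

The proof in [1] uses Assumption 1 when it assigns one transformed error to each edge and pairs the two ends of that edge by symmetry. Example 1 shows that the assumption cannot be omitted.

**Problem 1.** Show that the solution of (1) and (5) exists and obeys (2) and (3), with bounded input, throughout the task.

## IV. SOLUTION

### A. A continuation criterion

Let $\Omega$ be the set of pairs $(t,y)$ with $t\ge t_0$ that satisfy (2) and (3). It contains the initial point. Under Assumption 1 we have $\varepsilon_{ij}=\varepsilon_{ji}$, so the closed loop on $\Omega$ is
$$\dot y=v,\qquad \dot v=-\nabla U-Kv,\qquad U:=\frac12\sum_{\mathcal E}\varepsilon_{ij}^2+\frac12\sum_{i\in\mathbf I}\zeta_i^2, \tag{6}$$
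where $K=\operatorname{diag}(K_i)\otimes I_n$. A solution of (6) obeys the bounds for as long as it exists, and its input is continuous. It therefore suffices to show that solutions can be continued.

**Lemma 1.** *Consider a solution of (6) on $[t_0,T)$, $T<\infty$. Let $t_1\in[t_0,T)$ be such that the performance functions are smooth on $(t_1,T)$. Suppose there is a Lipschitz field $w:\mathbb R^{nN}\to\mathbb R^{nN}$ such that $D_wU$ is bounded above on $\Omega\cap\{t_1<t<T\}$. Then the solution extends beyond $T$.*

### B. Invariance of the bounds

*1) Case I.* Here the field is a uniform contraction.

**Theorem 1.** *Let $\underline t\le t_0$, let Assumption 1 hold, and let the gains $K_i>0$ be arbitrary. Then (1) and (5) have a unique solution on $[t_0,\infty)$. For all $t\ge t_0$, i) $\|y_i\|<\beta_i$ for $i\in\mathbf I$, and ii) $\|y_{ij}\|<\gamma$ on every edge. Moreover, iii) $u$ is bounded on every bounded time interval.*

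*2) Case II.* Here the field contracts slowly near the inner bounds and quickly near the outer ones. Define
$$T^*:=\inf\Big\{t\ge t_0:\ \max_{i\in\mathbf I}\alpha_i(t)\ge\min_{i\in\mathbf I}\beta_i(t)\Big\},\qquad \inf\varnothing=\infty.$$

**Theorem 2.** *Let $\underline t>t_0$, let Assumption 1 hold, and let the gains $K_i>0$ be arbitrary. Suppose, as in [1], that*
$$\sigma\le\frac{r_{\min}}{(N-1)\bar\gamma+r_{\min}}\quad\text{for some }\bar\gamma\ge\gamma_0. \tag{7}$$
*Then $T^*>\bar t$. If the rates $\kappa_{i,3}$, $i\in\mathbf I$, are equal, in particular if there is one active agent, then $T^*=\infty$. The system (1) and (5) has a unique solution on $[t_0,T^*)$. On this interval, i) (2) holds, ii) (3) holds, and iii) $u$ is bounded on every compact subinterval.*

**Remark 1.** The theorems cover the whole period in which the controller is used. Indeed, $\beta_i(\bar t)=\sigma r$ and $(N-1)\gamma(\bar t)\le(1-\sigma)r$. By connectivity, all agents lie in the target at $\bar t$. In Case II the active agents also satisfy $\|y_i\|>\alpha_i\ge r$ up to $\underline t$. So the task is completed within its window, at which point [1] switches controllers.

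**Remark 2.** The edge regrouping in [1] also needs the cross-term weights of neighboring agents to agree. These weights are $\max\{\mu_1,\kappa_{i,1}\}$ in Case I, and $\kappa_{i,3}$ after $\underline t$ in Case II. Theorems 1 and 2 thus give the bounds for all $t\ge t_0$ in every situation covered by that computation. For $w=-\lambda y$, adding $\frac\lambda2y^T(K-\lambda I)y$ to the energy $W$ of the Appendix gives the Lyapunov function of [1] with the common weight $\lambda$.

**Remark 3.** Unequal $\gamma_i$ can be accommodated in Case I by using $\min\{\gamma_i,\gamma_j\}$ in (5) at both ends of each edge. The proof of Theorem 1 then applies with $\lambda$ the largest of all rates and $\bar t\notin(t_1,T)$. It yields the original bounds (3).

## V. EXAMPLES

The following examples account for the three differences between our statements and those of [1]. Each is compatible with the gain conditions imposed there.

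**Example 1 (unequal edge bounds).** Take $N=2$, $\mathbf I=\{1\}$, $\|y_2(t_0)\|>r$, $v_2(t_0)=0$ and $\gamma_{20}>\gamma_{10}$. In Case II, also take $\alpha_{20}=\alpha_{10}$ and impose (7) with $\bar\gamma=\gamma_{20}$. In both cases $\gamma_1<\gamma_2$ on $[t_0,\bar t)$, and $\beta_1(\bar t)+\gamma_1(\bar t)\le r$. Fix $T\in(t_0,\bar t)$ with $\beta_1(T)+\gamma_1(T)<\|y_2(t_0)\|$.

Suppose that (2) and (3) hold on $[t_0,T]$. Then $\|y_{21}\|/\gamma_2\le\max_{[t_0,T]}\gamma_1/\gamma_2<1$. Hence $\|\dot v_2+K_2v_2\|\le M$ for some $M$ independent of the gains. It follows that $\|v_2\|\le M/K_2$, and so
$$\|y_2(T)\|\ge\|y_2(t_0)\|-M(T-t_0)/K_2.$$
For large $K_2$ this exceeds $\beta_1(T)+\gamma_1(T)$, contradicting the triangle inequality. Both theorems therefore fail without Assumption 1.

**Example 2 (Case II after the deadline).** Take $n=1$, two active agents, and
$$r=r_{\min}=1,\quad y(t_0)=(101,110),\quad \alpha_0=100,\quad \gamma_0=\bar\gamma=10,\quad \sigma=1/11.$$
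Assumption 1 and (7) hold, with $b_1=1.02$, $b_2=1.2$ and $\mu_2\tau=\ln11$. At $t=\underline t+2\tau$,
$$\alpha_1=\frac{\sigma^2}{1.02^2}>0.96\,\sigma^2,\qquad \beta_2+\gamma=\Big(\frac1{1.2}+\frac1{10}\Big)\sigma^2<0.94\,\sigma^2.$$
No configuration satisfies (2) and (3) at this time. Thus Theorem 2 cannot hold for all $t\ge t_0$ in general.

**Example 3 (the lower bound in Case I).** Take $n=1$, $N=2$, $\mathbf I=\{1\}$, $K_1=K_2$ and $y_1(t_0)>0$, under Assumption 1. Suppose that $y_1>0$ on $[t_0,\bar t\,]$. The edge forces cancel, so $\dot v_1+\dot v_2\le-K_1(v_1+v_2)$. A sufficiently negative initial value of $v_1+v_2$ then gives $y_1+y_2<-\gamma_0$ at $\bar t$. But $y_1>0$ and (3) imply $y_1+y_2>-\gamma_0$. So $y_1$ must vanish at some time, and the strict inequality $0<\|y_1\|$ fails.

## VI. CONCLUSIONS

With a common edge bound, both invariance theorems of [1] follow from one energy identity and a suitable contracting field. The damping gains play no role in invariance. In Case II, under (7), the guarantee extends past the deadline, and to all times when the active agents have equal rates. It would be useful to know how the gains affect the size of the input.

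## APPENDIX

*Proof of Lemma 1:* By (2), (3) and connectivity, $\|y_i\|\le\max_{j\in\mathbf I}\beta_{j0}+(N-1)\gamma_0$ for every $i$. Hence $w=w(y(t))$ is bounded. It is also locally Lipschitz in $t$, with $\|\dot w\|\le\operatorname{Lip}(w)\|v\|$ almost everywhere. Put
$$p=v-w,\qquad W=\tfrac12\|p\|^2+U.$$
By (6), almost everywhere on $(t_1,T)$,
$$\dot W=p^T(-\nabla U-Kv-\dot w)+\partial_tU+v^T\nabla U=D_wU-p^T(Kv+\dot w).$$
Since $\|v\|\le\|p\|+\|w\|$ and $U\ge0$, this gives $\dot W\le C(1+W)$ for some constant $C$. By Grönwall's inequality, $v$ and $U$ are bounded on $[t_1,T)$.

A bound on $U$ keeps the argument of each $S_1$ or $S_2$ in a compact part of its domain. So $(t,y,v)$ stays in a compact subset of $\Omega\times\mathbb R^{nN}$, and the solution extends. $\square$

*Proof of Theorem 1:* Let $\lambda=\max\{\mu_1,\max_{i\in\mathbf I}\kappa_{i,1}\}$. Replacing $(t,y)$ by $(t+s,e^{-\lambda s}y)$, $s\ge0$, increases none of the ratios $\|y_{ij}\|/\gamma$ and $\|y_i\|/\beta_i$. Therefore it does not increase $U$. Differentiating at $s=0$ gives $D_wU\le0$ for $w(y)=-\lambda y$. By Lemma 1 the maximal solution is global, and i)–iii) follow. $\square$

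*Proof of Theorem 2:* We first check the claims about $T^*$. The $\alpha_i$ coincide up to $\underline t$, and for all time if the $\kappa_{i,3}$ are equal. As long as they coincide, $\max_i\alpha_i<\min_i\beta_i$. For $t=\underline t+s\tau$ with $0<s\le1$, and $i,j\in\mathbf I$,
$$\alpha_i=r\sigma^sb_i^{-s}<r\sigma^s\le r\sigma^sb_j^{1-s}=\beta_j.$$
Both claims follow by continuity.

Suppose now that the maximal solution ends at some $T<T^*$. Choose $t_1<T$ with $\underline t\notin(t_1,T)$, and radii $R,R'$, such that
$$\alpha_i(t)<R<R'<\beta_i(t),\qquad t\in[t_1,T],\ i\in\mathbf I. \tag{8}$$
On $(t_1,T)$, let $\mu$ be the rate of $\gamma$ and $\kappa_i$ the rate of $\alpha_i$ and $\beta_i$. Then $\mu\le\kappa_i$. Indeed, the rates are equal before $\underline t$, and (7) gives $\mu_2\tau\le\ln(1/\sigma)<\kappa_{i,3}\tau$.

Let $P$ be the nearest-point projection onto the ball $\{\|z\|\le R\}$, which is $1$-Lipschitz. For every $i\in\mathcal V$, define
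$$w_i=-\mu y_i-L(y_i-Py_i)=-a(\|y_i\|)\,y_i.$$
Here $a(\varrho)=\mu$ for $\varrho\le R$, and $a(\varrho)=\mu+L(1-R/\varrho)$ for $\varrho>R$. Take $L\ge0$ so large that $a(R')\ge\max_{i\in\mathbf I}\kappa_i$. We bound the two kinds of terms in $D_wU$.

i) *Edge terms.* Since $P$ is $1$-Lipschitz, $y_{ij}^T(w_i-w_j)\le-\mu\|y_{ij}\|^2$. Thus $D_w(\|y_{ij}\|^2/\gamma^2)\le0$, and so $D_w\varepsilon_{ij}^2\le0$.

ii) *Tracking terms.* Put $q=\|y_i\|/\beta_i\in(1/b_i,1)$. By (4), $\zeta_i^2=\psi(q)$ with $\psi(q)=\big(\ln\frac{q-1/b_i}{1-q}\big)^2$. Hence
$$D_w\zeta_i^2=\big(\kappa_i-a(\|y_i\|)\big)\,q\,\psi'(q). \tag{9}$$
For $q$ near $1/b_i$, we have $\psi'<0$, and (8) gives $\|y_i\|<R$, so $a=\mu\le\kappa_i$. For $q$ near $1$, we have $\psi'>0$, and (8) gives $\|y_i\|>R'$, so $a\ge\kappa_i$. These neighborhoods can be chosen independently of $t$ in the compact interval $[t_1,T]$. The expression (9) is nonpositive on them, and bounded on the remaining compact range of $q$.

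Thus $D_wU$ is bounded above, and Lemma 1 contradicts the maximality of $T$. The solution exists on $[t_0,T^*)$, and all three conclusions follow. $\square$

## REFERENCES

[1] P. Yu and D. V. Dimarogonas, "Time-constrained multi-agent task scheduling based on prescribed performance control", arXiv:1804.10018, 2018.

[2] P. Yu and D. V. Dimarogonas, "Time-constrained leader-follower multi-agent task scheduling and control synthesis", *IEEE Trans. Control Netw. Syst.*, 2022.

[3] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance", *IEEE Trans. Autom. Control*, Vol. 53, pp. 2090–2099, 2008.

[4] L. Macellari, Y. Karayiannidis and D. V. Dimarogonas, "Multi-agent second order average consensus with prescribed transient behavior", *IEEE Trans. Autom. Control*, Vol. 62, pp. 5282–5288, 2017.

[5] J. Schaa, M. Charitidou, D. V. Dimarogonas and T. Berger, "Distance-based formation control with prescribed performance for higher-order multi-agent systems", arXiv:2608.12896, 2026.

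[6] J.-J. E. Slotine and W. Li, "On the adaptive control of robot manipulators", *Int. J. Robot. Res.*, Vol. 6, pp. 49–59, 1987.

[7] F. Bernicot and J. Venel, "Existence of solutions for second-order differential inclusions involving proximal normal cones", arXiv:1006.2292, 2010.

[8] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.
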